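\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{\Large\bf Nonlinear Noisy Integrate\&Fire Networks at the Critical Connectivity:\\
infinite time blow-up and infinitely many spikes in finite time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Nonlinear Noisy Leaky Integrate and Fire (NNLIF) model with constant noise $a$ and no
delay, C\'aceres, Carrillo and Perthame bounded the activity $\int_0^TN\,dt$ of fast-decaying
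solutions by $C(1+T)$ for every connectivity except $b=V_F-V_R$. We show that this exception
cannot be removed. At this connectivity, a global solution can violate the bound only if
$V_R=-V_F$. In that case, and for $a>V_F^2/3$, there is no steady state, yet an open set of
initial data gives global classical solutions whose firing rate grows like $e^t$, with an explicit
constant, and whose density tends to the uniform one. At the same connectivity, with noise
$a_0+a_1N$, $2a_1>\max(0,V_F^2-V_R^2)$ and $a_0$ large, we construct classical solutions with
$N(t)\sim C/(T^*-t)$, for which the activity is infinite in finite time.
\end{abstract}

\noindent{\bf Key-words:} integrate and fire models, a priori estimates, infinite time blow-up.\\
{\bf AMS Class. No:} 35B44, 35K60, 35Q84, 92B20

\section{Introduction}

A leaky integrate and fire neuron is described by its voltage $v$. It emits a spike when $v$
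reaches the firing potential $V_F$, and restarts from the reset potential $V_R<V_F$. In the
diffusion approximation of a large network \cite{BrHa}, the probability density $p(v,t)$ of the
voltages solves
\begin{equation}\label{eq:nif}
\frac{\partial p}{\partial t}+\frac{\partial}{\partial v}\big[(-v+bN(t))p\big]
-a\big(N(t)\big)\frac{\partial^2p}{\partial v^2}=\delta(v-V_R)N(t),\qquad v<V_F,
\end{equation}
\begin{equation}\label{eq:bc}
p(V_F,t)=0,\qquad N(t)=-a\big(N(t)\big)\frac{\partial p}{\partial v}(V_F,t),\qquad p(v,0)=p^0(v).
\end{equation}
Here $N$ is the firing rate, $b$ the connectivity, and $a(N)=a_0+a_1N$ the noise, with $a_0>0$
and $a_1\ge0$. The resting potential and the external input are absorbed in the origin of
voltages, so $V_R$ and $V_F$ may have either sign.

C\'aceres, Carrillo and Perthame \cite{CCP} proved that, for every $b>0$, some solutions cease to
exist in finite time. They also bounded the activity, that is, the mean number of spikes per
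neuron, of solutions which decay fast at $-\infty$:
\begin{equation}\label{eq:L1}
\int_0^TN(t)\,dt\le C(1+T).
\end{equation}
Their Lemma 2.3 gives \eqref{eq:L1} by one argument when $b>V_F-V_R$, and by another, for constant
noise, when $b<V_F-V_R$. Both constants degenerate at the \emph{critical connectivity}
\begin{equation}\label{eq:crit}
b=V_F-V_R,
\end{equation}
where a spike gives the network exactly the voltage that the reset removes. We ask whether
\eqref{eq:L1} can be extended to this last value.

Let us recall what is known for constant noise. Classical solutions persist as long as $N$ is
bounded \cite{CGGS}. For $b<0$ the firing rate is uniformly bounded \cite{CPSS}, and solutions are
global when $b>0$ is small in terms of the data \cite{DIRT,RS}. The recent work \cite{RFI} proves
convergence to equilibrium for all $b<0$, and for a large class of data when $0<b<V_F-V_R$ and
$b\le V_F$. In the other direction, Roux and Salort \cite{RS} showed that no fast-decaying solution
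is global if $b$ is large, or if $b\ge V_F-V_R$ and $V_F\le0$. We refer to \cite{CR} for a survey.
In the picture drawn from these results and from simulations in \cite{CCR}, a solution without
delay either converges to a steady state or blows up in finite time, while convergence to the
\emph{plateau}, the uniform density on $[V_R,V_F]$, requires a synaptic delay. That picture does
not cover the value \eqref{eq:crit}, at which a plateau was seen in particle simulations continued
through a synchronization \cite{CRa}. To our knowledge, no global classical solution of
\eqref{eq:nif}--\eqref{eq:bc} with unbounded firing rate was known.

For $a_1>0$, Dou and Zhou \cite{DZ} continue solutions beyond blow-up by dilating time; see also
\cite{DPSZ}. For $b\ge V_F-V_R$ they find generalized solutions that stay forever, in the dilated
time, in the regime $N=\infty$. These are not solutions of \eqref{eq:nif}--\eqref{eq:bc} in the
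sense of \cite{CCP}, and they leave open whether a classical solution can violate \eqref{eq:L1}.

In this work we show that \eqref{eq:L1} fails at the critical connectivity in two ways.
Section~\ref{sec:apriori} locates the possible failures. In particular, for constant noise, a
global fast-decaying solution can violate \eqref{eq:L1} only if $V_R=-V_F$, that is, if the mean
external input lies midway between reset and threshold. Section~\ref{sec:const} treats these
parameters when $a_0>V_F^2/3$, and contains the main result. There is then no steady state, but
an open set of data leads to global classical solutions which converge to the plateau, with
\[
N(t)\sim\frac{a_0-V_F^2/3}{b\,|\int vp^0\,dv|}\;e^t .
\]
Every global fast-decaying solution obeys the integrated form of this law. The situation recalls
the infinite time aggregation at critical mass in the Keller--Segel model \cite{BCM}.
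Section~\ref{sec:lin} deals with $a_1>0$. For $V_F^2-V_R^2<2a_1$ and $a_0$ large, we construct
classical solutions whose firing rate is not integrable at the blow-up time.

\section{A priori estimates at the critical connectivity}\label{sec:apriori}

We assume \eqref{eq:crit} from now on, and write $\av{\phi}=\int\phi(v)p(v,t)\,dv$. The following
notion of solution is that of \cite{CCP}.

\begin{definition}
A fast-decaying weak solution on $[0,T^*)$, $T^*\le\infty$, consists of probability densities
$p(\cdot,t)$ on $(-\infty,V_F)$, with moments of all orders locally bounded in $t$, and of
$0\le N\in L^1_{\rm loc}([0,T^*))$, such that
\begin{equation}\label{eq:weak}
\frac{d}{dt}\av{\phi}=\av{(-v+bN)\phi'+a(N)\phi''}+N\,[\phi(V_R)-\phi(V_F)]
\end{equation}
holds in integrated form for every smooth $\phi$ with $\phi,\phi',\phi''$ of polynomial growth. It
is classical if moreover $p$ and $N$ are continuous, $p$ is $C^{2,1}$ for $t>0$ and
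$v\ne V_R,V_F$, and \eqref{eq:bc} holds pointwise.
\end{definition}

The choices $\phi=v$ and $\phi=v^2$ give
\begin{equation}\label{eq:mom}
\av{v}=m_0e^{-t},\qquad \frac{d}{dt}\av{v^2}+2\av{v^2}=2a_0+2bN\,(\av{v}-m_*),
\end{equation}
where
\[
m_0=\int vp^0\,dv,\qquad m_*=\frac{V_F+V_R}{2}-\frac{a_1}{b}.
\]

\begin{theorem}[A priori estimate]\label{th:apriori}
Assume \eqref{eq:crit} and let $(p,N)$ be a fast-decaying weak solution on $[0,T^*)$. If
$m_0e^{-T^*}\ne m_*$, with the convention $e^{-\infty}=0$, then \eqref{eq:L1} holds for all
$T<T^*$, with a constant that depends on the solution.
\end{theorem}

\begin{proof}
There are $\delta>0$ and $t_0<T^*$ such that on $[t_0,T^*)$ either $\av v\le m_*-2\delta$ or
$\av v\ge m_*+2\delta$. In the first case, \eqref{eq:mom} gives
$4b\delta\int_{t_0}^TN\le\av{v^2}(t_0)+2a_0T$.

In the second case, take $K>|V_R|$ and a smooth nondecreasing function $\psi(v)\ge v$, constant
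near $-\infty$ and equal to $v$ for $v\ge-K$. Define $\phi$ by
\[
\phi'(v)=\frac1b\int_0^\infty\psi\Big(v-\frac{a_1s}{b}\Big)e^{-s}\,ds .
\]
Then $b\phi'+a_1\phi''=\psi$, and $\phi(V_F)-\phi(V_R)\to m_*$ as $K\to\infty$. We fix $K$ so that
this difference is at most $m_*+\delta$. The functions $\phi'$ and $\phi''$ are bounded, and
$\av{|v|}\le2|V_F|+|m_0|$. Hence $\av\phi$ is bounded, while \eqref{eq:weak} gives
$\frac d{dt}\av\phi\ge\delta N-C$. We conclude by integrating.
\end{proof}

\begin{corollary}\label{cor}
For constant noise and any $b\in\R$, every global fast-decaying weak solution satisfies
\eqref{eq:L1}, unless $V_R=-V_F$ and $b=2V_F$.
\end{corollary}

\begin{proof}
For $b\neq V_F-V_R$ this is \cite[Lemma 2.3]{CCP}. Otherwise apply Theorem~\ref{th:apriori}.
\end{proof}

Theorem~\ref{th:apriori} leaves two possibilities: a failure in infinite time when $m_*=0$, and a
failure at a finite time where $\av v=m_*$. The next two sections show that both occur.

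\section{Case of $a(N)=a_0$: blow-up in infinite time}\label{sec:const}

\subsection{Generalities}

We write $a=a_0$, and $\chi$ for the indicator function of $[V_R,V_F]$.

\begin{theorem}[Infinite time blow-up]\label{th:main}
Assume $a_1=0$, $V_R=-V_F$, $b=2V_F$ and $a>V_F^2/3$.
\begin{itemize}
\item[i)] Every global fast-decaying weak solution has $m_0<0$ and
\[
\lim_{T\to\infty}e^{-T}\int_0^TN(t)\,dt=\Lambda:=\frac{a-V_F^2/3}{b\,|m_0|}.
\]
In particular, there is no steady state.
\item[ii)] There is an open ball of initial probability densities, for a weighted $C^1$ norm, whose
classical solutions are global and fast-decaying, and satisfy
\[
N(t)=\Lambda e^t\big(1+O(e^{-t/5})\big),\qquad \|p(\cdot,t)-\chi/b\|_{L^1}=O(e^{-2t/3}).
\]
\end{itemize}
\end{theorem}

The data in ii) are given in \eqref{eq:data1}--\eqref{eq:data2} below.

\begin{remark}
For a given noise, $V_F>0$ can be as small as we wish in Theorem~\ref{th:main}. Hence, in the
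result of \cite{RS} that no solution is global when $b\ge V_F-V_R$ and $V_F\le0$, the last
condition cannot be relaxed to $V_F\le\delta$ for any $\delta>0$. We also see that the absence of
steady states does not by itself force blow-up in finite time.
\end{remark}

Dividing voltages by $V_F$ leaves $N$ unchanged and reduces us to $V_F=1$, $V_R=-1$, $b=2$ and
$a>1/3$. We use the notation
\begin{equation}\label{eq:not}
\mu=2N,\qquad A=2\Big(a-\frac13\Big),\qquad \kappa(t)=-\frac{2\av v}{A}=\kappa_0e^{-t},\qquad
\eta=\mu\kappa-1 .
\end{equation}
Thus $\Lambda=1/(2\kappa_0)$ when $m_0<0$, and the law in ii) says that $\eta\to0$.

\medskip\noindent{\bf Proof of i).}
We use the exponential moments of \cite{CCP}, with an exponent that moves in time. The identity
we obtain is of a type classical in first passage problems \cite{Shepp}. Put
\[
g(\sigma)=2e^{-a\sigma^2/2}\,\frac{\sinh\sigma}{\sigma},\qquad
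\gamma(\sigma)=-\frac{g'(\sigma)}{\sigma},\qquad
W(\sigma,t)=2e^{-a\sigma^2/2}\av{e^{\sigma v}}-g(\sigma).
\]
The function $\gamma$ is Lipschitz on $[0,\infty)$ and $\gamma(0)=A$. It is positive, because
$\coth\sigma-1/\sigma\le\sigma/3$ gives $\gamma\ge(a-1/3)g$. From \eqref{eq:weak},
\[
W_t+\sigma W_\sigma-\mu\sigma W=\sigma^2\gamma(\sigma).
\]
With $Y(t)=\int_0^t\mu(\tau)e^\tau d\tau$ and $s>0$, the derivative of $e^{-sY(t)}W(se^t,t)$ is
therefore $s^2e^{2t}\gamma(se^t)e^{-sY(t)}$. Since $\av{e^{\sigma v}}\le e^\sigma$, we have
$W(se^t,t)\to0$ as $t\to\infty$. Also $W(s,0)=2m_0s+O(s^2)$. Hence
\begin{equation}\label{eq:laplace}
s\int_0^\infty e^{2t}\gamma(se^t)\,e^{-sY(t)}\,dt=-2m_0+O(s),\qquad 0<s\le1 .
\end{equation}
By Fatou's lemma the integral tends to $\infty$ as $s\to0$. This forces $m_0<0$.

For $T\ge1$, take $s=1/(Y(T)+e^T)$ and keep only $t\in[T-1,T]$ in \eqref{eq:laplace}. We get
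$e^{2T}\le C(Y(T)+e^T)$, so $Y(t)\ge ce^{2t}-C$ with $c>0$. Replacing $\gamma(se^t)$ by $A$ in
\eqref{eq:laplace} thus costs at most $Cs^2\int_0^\infty e^{3t}\exp(-cse^{2t})\,dt=O(\sqrt s)$.
If $\nu$ is the image of the measure $e^{2t}dt$ under $Y$, this means that
$\int e^{-sy}\nu(dy)\sim\kappa_0/s$ as $s\to0$. By Karamata's Tauberian theorem
\cite[XIII.5]{Feller}, $\nu([0,y])\sim\kappa_0y$ as $y\to\infty$. Since
\[
\nu\big([0,Y(t))\big)\le\tfrac12(e^{2t}-1)\le\nu\big([0,Y(t)]\big),
\]
we find $Y(t)\sim e^{2t}/(2\kappa_0)$, and so
$\int_0^T\mu=e^{-T}Y(T)+\int_0^Te^{-t}Y\,dt\sim e^T/\kappa_0$. Steady states have Gaussian tails
\cite[Section 3]{CCP} and constant $N$, so none exists. \qed

\subsection{Reduction to the circle}

The rest of this section proves ii). As in constructions of blow-up for other critical equations,
for instance \cite{GM}, we combine an approximate profile, an energy estimate and a continuity
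argument. Constants $C$ and symbols $O(\cdot)$ now depend only on $a$.

\medskip\noindent{\em Initial data.} For $\varepsilon>0$ small in terms of $a$, let
\begin{equation}\label{eq:data1}
u_\varepsilon(v)=\begin{cases}
1+\varepsilon(v+a\varepsilon)-(1+\varepsilon+a\varepsilon^2)\,e^{(v-1)/(a\varepsilon)},&-1\le v\le1,\\
u_\varepsilon(-1)\,e^{(v+1)/(a\varepsilon)},&v\le-1 .
\end{cases}
\end{equation}
We take $2p^0=u_\varepsilon+\varphi$, where $\varphi$ is continuous, $C^1$ on $(-\infty,-1]$ and on
$[-1,1]$, and
\begin{equation}\label{eq:data2}
\varphi(1)=0,\qquad\int\varphi\,dv=0,\qquad
\sup_{v<1}\frac{|\varphi|+|\varphi'|}{\min(1,e^{(v+1)/(a\varepsilon)})}<\varepsilon^3 .
\end{equation}
One checks that $\int u_\varepsilon=2$ and $u_\varepsilon(1)=0$. By concavity,
$u_\varepsilon\ge(1-v)/4$ on $[-1,1]$. Thus $p^0$ is a probability density.

We use the following result of \cite{CGGS}; see also \cite[Theorem 1.8]{CR}. Let the noise be
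constant, and let $p^0$ be a continuous probability density, $C^1$ on each side of $V_R$, vanishing
at $V_F$, and decaying fast at $-\infty$ together with its derivative. Then there is a unique
maximal classical solution on an interval $[0,T^*)$, and $N$ is unbounded near $T^*$ if
$T^*<\infty$.

\medskip\noindent{\em The unknowns.} Extend $u=2p$ by zero to $v>1$, and set
\[
U(v,t)=\int_{-\infty}^v(u-\chi)\,dw,\qquad \cL=\partial_t+(\mu-v)\partial_v-a\partial_{vv}.
\]
Then $U=0$ for $v\ge1$, and
\begin{equation}\label{eq:uU}
\cL u=u\quad(v\neq\pm1),\qquad \cL U=v\chi+a(\delta_{-1}-\delta_1)\quad\text{on }\R .
\end{equation}
Comparison with multiples of $e^{(a+1)t+v}$ on $v<-1$ shows that $u$ and $U$ decay exponentially,
locally uniformly in time. We may therefore define, on the circle $\T=\R/2\mathbb Z$ represented by
$[-1,1]$,
\[
P(v,t)=\sum_{k\ge0}U(v-2k,t),\qquad R(v,t)=2\sum_{k\ge1}k\,u(v-2k,t).
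\]
Both $P$ and $P_v=\sum_{k\ge0}u(v-2k)-1$ are continuous on $\T\times[0,T^*)$. The Dirac masses in
\eqref{eq:uU} cancel in the sum, so that
\begin{equation}\label{eq:P}
P_t+(\mu-v)P_v-aP_{vv}=v-R\quad\text{on }\T,\qquad\quad \int_{-1}^1R\,dv=2P(1,t).
\end{equation}
The second identity is a summation by parts. Since \eqref{eq:P} is a heat equation with bounded
source and Lipschitz datum, $P_t$ and $P_{vv}$ belong to $L^2(\T\times(0,T))$ for $T<T^*$. This
justifies the energy computation below. Next,
\[
\int_\T P\,dv=\int_\R U\,dv=-2\av v=A\kappa,\qquad M:=\int_\R vU\,dv=\frac13-\av{v^2},
\]
and \eqref{eq:mom} becomes $M'+2M=A\eta$.

\medskip\noindent{\em The profile.} Let
\[
f(v)=a+\frac{v^2-1}{2},\qquad\omega(v,t)=\frac{(v-1+4a\kappa)_+}{8a^2\kappa^2}.
\]
Then $\int_{-1}^1f=A$, and $\omega$ is a probability density on $[1-4a\kappa,1]$. Let $H$ be the
continuous function of zero mean on $\T$ with
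\[
H_v=\frac{3v^2-1}{2}+2a-4a\omega,
\]
and put $\Phi=f+\kappa H$. Since $\omega(1)=1/(2a\kappa)$, the derivative $\Phi_v=v+\kappa H_v$
takes the same value at $\pm1$. So $\Phi\in H^2(\T)$, and direct computation gives
\begin{equation}\label{eq:Phi}
|H|+|\Phi_v|+\|H_v\|_1\le C,\qquad|\Phi_t|\le C\kappa,\qquad
\|H_v\|_2+\|\Phi_{vv}\|_2\le C\kappa^{-1/2},
\end{equation}
where $\|\cdot\|_r$ is the norm of $L^r(\T)$. Moreover
$\int vH=\frac12\int(1-v^2)H_v=h+O(\kappa)$, with $h=\frac{4a}3-\frac2{15}$. We measure the
distance to the profile by
\[
z=\frac P\kappa-\Phi,\qquad\zeta(t)=z(1,t),\qquad n=\frac M\kappa-(h-2a^2)\kappa .
\]
The function $z$ has zero mean. With $S=\Phi+z$, the equations for $P$ and $M$ read
\begin{equation}\label{eq:z}
z_t+\mu z_v-az_{vv}=\Sigma_1+\Sigma_2,\qquad\quad n'+n=\frac{A\eta}{\kappa},
\end{equation}
\[
\Sigma_1=-\Phi_t+S+vS_v-\frac\eta\kappa\,v,\qquad\Sigma_2=a\Phi_{vv}-\frac R\kappa-(1+\eta)H_v .
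\]

\medskip\noindent{\em Values at $t=0$.} The functions $U_\varepsilon$ and $P_\varepsilon$ associated
with $u_\varepsilon$ satisfy
\begin{equation}\label{eq:Ueps}
U_\varepsilon-a\varepsilon U_\varepsilon'=\varepsilon f\chi,\qquad
P_\varepsilon=\varepsilon\Big[f+a\varepsilon v+a^2\varepsilon^2
-\frac{2a\varepsilon\,e^{(v-1)/(a\varepsilon)}}{1-e^{-2/(a\varepsilon)}}\Big].
\end{equation}
The first identity gives $\int U_\varepsilon=A\varepsilon$ and
$\int vU_\varepsilon=-aA\varepsilon^2$. With \eqref{eq:data2}, we deduce that
$\kappa_0=\varepsilon+O(\varepsilon^3)$ and
\begin{equation}\label{eq:init}
\|z\|_\infty+\|P_v\|_\infty+|n|+|\eta|\le C\kappa_0,\qquad\|z_v\|_\infty\le C\qquad\text{at }t=0 .
\end{equation}
Consequently the inequalities
\begin{equation}\label{eq:boot}
|\eta|\le\kappa^{1/5},\qquad|\zeta|\le\kappa^{1/5},\qquad\|P_v\|_\infty\le\kappa^{2/3}
\end{equation}
hold strictly at $t=0$. We assume that they hold on $[0,T]$, with $T<T^*$, and we shall improve them.

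\subsection{Boundary layers}

The density has layers of width $\kappa$ to the left of $V_F$ and of $V_R$. The next lemma shows
that both are governed by the single number $\zeta$. We use a function $G$ whose boundary
derivative measures the firing rate. It is a simplified form of the relaxed flux integrals of
\cite{RFI}, where $U$ appears as well. The global comparison principle of \cite{RFI} needs a sign
condition on the source, which fails here, so our barriers act only inside the layers.

\begin{lemma}\label{lm:layer}
Let $\Theta=e^{(v+1)/(2a\kappa)}$. Under \eqref{eq:boot}, we have $u\le2\Theta$ for $v\le-1$, and
\begin{equation}\label{eq:layer}
\eta=-\frac{\zeta}{a+\zeta}+O(\kappa^{1/2}),\qquad
\int_{-\infty}^{-1}U\,dv=\kappa^2\big[(a+\zeta)^2+O(\kappa^{2/3})\big].
\end{equation}
\end{lemma}

\begin{proof}
{\em Step 1: the tail.} Since $\kappa'=-\kappa$ and $\mu\kappa\ge3/4$,
\begin{equation}\label{eq:Theta}
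\cL\Theta=\frac{\Theta}{2a\kappa}\Big(\mu+1-\frac1{2\kappa}\Big)\ge\frac{\Theta}{8a\kappa^2}\ge\Theta .
\end{equation}
We have $u(-1,t)\le1+\|P_v\|_\infty\le2$, and $u\le2\Theta$ at $t=0$. The maximum principle gives
$u\le2\Theta$, and then $0\le U\le4a\kappa\Theta$, for $v\le-1$. It follows that on $[-1,1]$
\begin{equation}\label{eq:tail}
R+|1+P_v-u|+\kappa^{-1}|P-U|\le Ce^{(v-1)/(2a\kappa)} .
\end{equation}

{\em Step 2: a reference rate.} Fix a smooth probability density $\psi$ supported in $[-1,1]$, and
put
\[
r(t)=\int\psi(x)P(1+\kappa x,t)\,dx,\qquad\bar\mu=\frac ar,\qquad G=au-\bar\mu U .
\]
By \eqref{eq:boot}, $|r-P(1,t)|\le\kappa^{5/3}$, so that
\begin{equation}\label{eq:r}
r=\kappa\big(a+\zeta+O(\kappa^{2/3})\big).
\end{equation}
In $r'=\int\psi\,(P_t-\kappa xP_v)\,dx$ we insert \eqref{eq:P} and use
$\int\psi P_{vv}\,dx=-\kappa^{-1}\int\psi'P_v\,dx$. This gives $|r'|\le C\kappa^{-1/3}$, hence
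$|\bar\mu'|\le C\kappa^{-7/3}$. By \eqref{eq:uU} and \eqref{eq:bc},
\begin{equation}\label{eq:G}
\cL G=au-\bar\mu'U-\bar\mu v\chi\quad(v\ne\pm1),\qquad G(1,t)=0,\qquad G_v(1^-,t)=\bar\mu-\mu .
\end{equation}
From \eqref{eq:Ueps} we get $au_\varepsilon-U_\varepsilon/\varepsilon=\frac12(1-v^2)\chi$ and
$\bar\mu(0)=1/\varepsilon+O(1)$. Therefore
\begin{equation}\label{eq:G0}
|G(v,0)|\le C(1-v)\ \text{ on }[-1,1],\qquad|G(v,0)|\le C\kappa_0\Theta\ \text{ for }v\le-1 .
\end{equation}

{\em Step 3: the layer at $V_F$.} Let $x=1-v$ and consider the region $0\le x\le\kappa(t)^{5/6}$.
There $|P-r|\le C\kappa^{3/2}$. Hence $|U|\le C\kappa$ by \eqref{eq:tail}, and
$|\cL G|\le C\kappa^{-4/3}$. On the side $x=\kappa^{5/6}$, \eqref{eq:tail} shows that $G$ equals
$aP_v+\bar\mu(r-P)$ up to an exponentially small term, so $|G|\le C\kappa^{1/2}$. We use the barrier
\[
B=2\kappa^{1/2}\big(1-e^{-2x/(a\kappa)}\big)-\kappa^{-1/3}x .
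\]
It is concave in $x$, vanishes at $x=0$, and exceeds $\kappa^{1/2}/2$ at $x=\kappa^{5/6}$. So
$B\ge\kappa^{-1/3}x/2$ in the region. The function $\cL e^{-2x/(a\kappa)}$ has the sign of
$\mu-1-2/\kappa$, which is negative. Thus
\[
\cL B\ge-\kappa^{1/2}+\kappa^{-1/3}\Big(\mu-v-\frac x3\Big)\ge\frac12\kappa^{-4/3}.
\]
With \eqref{eq:G0}, the maximum principle yields $|G|\le CB$. Comparing derivatives at $x=0$, we
get $|\mu-\bar\mu|\le C\kappa^{-1/2}$. By \eqref{eq:r}, this is the first claim in \eqref{eq:layer}.

{\em Step 4: the layer at $V_R$.} For $v<-1$, Step 1 and \eqref{eq:G} give
$|\cL G|\le C\kappa^{-4/3}\Theta$. Since $P(-1,t)=P(1,t)$, \eqref{eq:tail} gives
$|G(-1,t)|\le C\kappa^{2/3}$. By \eqref{eq:Theta},
$\cL(\kappa^{2/3}\Theta)\ge\kappa^{-4/3}\Theta/(9a)$. With \eqref{eq:G0} we conclude that
$|G|\le C\kappa^{2/3}\Theta$. Integrating over $v<-1$ and dividing by $\bar\mu$,
\[
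\int_{-\infty}^{-1}U\,dv=r\,U(-1,t)+O(\kappa^{8/3}).
\]
Finally $U(-1,t)=r+O(\kappa^{5/3})$ by \eqref{eq:tail}, and \eqref{eq:r} gives the second claim.
\end{proof}

\subsection{Relaxation to the plateau}

Both equations in \eqref{eq:z} contain the large factor $\eta/\kappa$, which diffusion cannot
control. The main point of the proof is that it cancels in the energy
\[
E=\frac12\|z\|_2^2+\frac{n^2}{2A}.
\]
This quadratic form is positive because $a>1/3$.

\begin{lemma}\label{lm:energy}
Under \eqref{eq:boot}, $E'\le-2E+C\kappa$. Consequently $\|z\|_2\le C\kappa^{1/2}$ on $[0,T]$.
\end{lemma}

\begin{proof}
Write $D=\|z_v\|_2$ and $J=\frac12\int(3v^2-1)z\,dv$. As $z$ is periodic with zero mean,
\[
\pi\|z\|_2\le D,\qquad\|z\|_\infty\le CD,\qquad|z(v)-\zeta|\le(1-v)^{1/2}D,\qquad
J^2\le\frac25\|z\|_2^2 .
\]
We also have $\int z(f+v^2)=J$, $\int vz_v=2\zeta$ and $\int vzz_v=\zeta^2-\frac12\|z\|_2^2$. Using
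\eqref{eq:Phi}, \eqref{eq:tail} and $\int R=2\kappa(a+\zeta+O(\kappa))$, we obtain, up to errors
$O(\kappa^{1/2}D)$,
\begin{align*}
\int z\,(-\Phi_t+S+vS_v)&\simeq J+\tfrac12\|z\|_2^2+\zeta^2,&
a\int z\,\Phi_{vv}=-a\int z_v\Phi_v&\simeq-2a\zeta,\\
\frac1\kappa\int zR&\simeq2(a+\zeta)\zeta,&\int zH_v&\simeq J-4a\zeta .
\end{align*}
We multiply \eqref{eq:z} by $z$ and integrate. The transport term vanishes and the terms linear in
$J$ and $\zeta$ cancel. Adding the equation for $n$, multiplied by $n/A$, we find
\begin{equation}\label{eq:E1}
E'=-aD^2+\frac12\|z\|_2^2-\zeta^2-\frac{n^2}A-\eta(J-4a\zeta)
-\frac\eta\kappa\Big(\int vz\,dv-n\Big)+O(\kappa^{1/2}D).
\end{equation}
By the definition of $P$ and Lemma~\ref{lm:layer},
\[
\int_{-1}^1vP\,dv=M+2\sum_{k\ge1}k\int_{-1}^1U(v-2k)\,dv=M+2\kappa^2(a+\zeta)^2+O(\kappa^{8/3}).
\]
Since $\int v\Phi=\kappa h+O(\kappa^2)$, this reads
\[
\frac1\kappa\Big(\int vz\,dv-n\Big)=4a\zeta+2\zeta^2+O(\kappa^{2/3}).
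\]
The terms $4a\eta\zeta$ in \eqref{eq:E1} therefore cancel as well, and
\[
E'=-aD^2+\frac12\|z\|_2^2-\zeta^2-\frac{n^2}A-\eta J-2\eta\zeta^2+O(\kappa^{1/2}D+\kappa^{2/3}|\eta|).
\]
By \eqref{eq:layer} and \eqref{eq:boot}, $\eta=-\zeta/a+O(\kappa^{1/5}D+\kappa^{1/2})$ and
$\eta\zeta^2=O(\kappa^{1/5}D^2)$. Moreover
$-\zeta^2+\zeta J/a\le J^2/(4a^2)\le\|z\|_2^2/(10a^2)$. For $\varepsilon$ small, Young's inequality
leads to
\[
E'\le-\frac{9a}{10}D^2+\Big(\frac12+\frac1{10a^2}\Big)\|z\|_2^2-\frac{n^2}A+C\kappa .
\]
For $a>1/3$ we have $\frac9{10}a\pi^2>2.9$ and $\frac12+\frac1{10a^2}<1.4$. This proves
$E'\le-2E+C\kappa$. Equivalently, $(E/\kappa)'\le-E/\kappa+C$, and \eqref{eq:init} gives
$E\le C\kappa$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:main} ii).}
Under \eqref{eq:boot} we have $|S|+|S_v|\le C\kappa^{-1/3}$. With \eqref{eq:Phi} and
\eqref{eq:tail}, this gives
\[
\|\Sigma_1\|_\infty\le C\kappa^{-4/5},\qquad\|\Sigma_2\|_2\le C\kappa^{-1/2}.
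\]
The propagator of the left-hand side of \eqref{eq:z} is the heat semigroup on $\T$ composed with a
rotation. Over a time $s\le1$ it maps $L^2$ to $L^\infty$, $L^2$ to $W^{1,\infty}$ and $L^\infty$ to
$W^{1,\infty}$, with norms at most $Cs^{-1/4}$, $Cs^{-3/4}$ and $Cs^{-1/2}$. Let
$\delta=\kappa(t)^{11/10}$. If $t\ge\delta$, Duhamel's formula on $[t-\delta,t]$ and
Lemma~\ref{lm:energy} give
\begin{align*}
\|z(t)\|_\infty&\le C\big(\delta^{-1/4}\kappa^{1/2}+\delta\kappa^{-4/5}+\delta^{3/4}\kappa^{-1/2}\big)
\le C\kappa^{9/40},\\
\|z_v(t)\|_\infty&\le C\big(\delta^{-3/4}\kappa^{1/2}+\delta^{1/2}\kappa^{-4/5}+\delta^{1/4}\kappa^{-1/2}\big)
\le C\kappa^{-13/40}.
\end{align*}
If $t<\delta$, we start from time $0$ and bound the first terms by \eqref{eq:init}, with the same
result. By \eqref{eq:layer} and \eqref{eq:Phi} it follows that
\[
|\eta|+|\zeta|\le C\kappa^{9/40},\qquad\|P_v\|_\infty\le C\kappa^{27/40}.
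\]
Now $9/40>1/5$ and $27/40>2/3$, while $C$ depends neither on $T$ nor on $\varepsilon$. For
$\varepsilon$ small, the inequalities \eqref{eq:boot} are thus strict on $[0,T]$. By continuity they
hold on all of $[0,T^*)$.

In particular $N=(1+\eta)/(2\kappa)$ is bounded on bounded intervals. Hence $T^*=\infty$, and $N$
has the stated behaviour. Finally, \eqref{eq:boot}, \eqref{eq:tail} and $u\le2\Theta$ give
$\int|u-\chi|\,dv\le C\kappa^{2/3}$. \qed

\section{Case of $a(N)=a_0+a_1N$: infinitely many spikes in finite time}\label{sec:lin}

We turn to the second possibility left by Theorem~\ref{th:apriori}. Note that $m_*<0$ is equivalent
to $V_F^2-V_R^2<2a_1$.

\begin{theorem}[Non-integrable blow-up]\label{th:zeno}
Assume $b=V_F-V_R$, $a_1>0$ and $m_*<0$. For every sufficiently large $a_0$ there are $\lambda>0$
and a fast-decaying classical solution on a bounded interval $[0,T^*)$ such that
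\[
\lim_{t\to T^*}(T^*-t)N(t)=\frac1\lambda,\qquad T^*=\log\frac{m_0}{m_*}.
\]
In particular $\int_0^{T^*}N\,dt=\infty$. Moreover $\lambda\sim b|m_*|/a_0$ as $a_0\to\infty$.
\end{theorem}

We follow the idea of time dilation from \cite{DZ}. We take $\theta=\int_0^tN$ as the new time, and
$q(\theta)=1/N$ as the unknown, so that $t(\theta)=\int_0^\theta q$. We look for $q>0$ with
exponential decay, by means of a Volterra equation. Such equations are used near steady states in
\cite{CCR}. Extended by zero, $p$ should solve
\begin{equation}\label{eq:dil}
p_\theta+\big[(b-qv)p\big]_v-(a_1+a_0q)p_{vv}=\delta_{V_R}-\delta_{V_F}\quad\text{on }\R .
\end{equation}
Let $\ell=a_1/b$, and let $p_*$ be the solution of $bp_*-a_1p_*'=\chi$ that vanishes for $v\ge V_F$.
It is a probability density with mean $m_*$. It is positive for $v<V_F$, proportional to
$e^{v/\ell}$ for $v<V_R$, and $p_*'(V_F^-)=-1/a_1$. The function $p=p_*+U_v$ solves \eqref{eq:dil} if
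\begin{equation}\label{eq:Udil}
U_\theta+(b-qv)U_v-(a_1+a_0q)U_{vv}=qF\quad\text{on }\R,\qquad F=vp_*+a_0p_*' .
\end{equation}

Let $\mathcal G$ be the space of $C^1$ functions $g$ that vanish for $v\ge V_F$, have a piecewise
continuous second derivative, and satisfy
\[
[g]:=\sup_v e^{-v/(2\ell)}\big(|g|+|g'|+|g''|\big)<\infty .
\]
For bounded $g$, write $\Psi_g(\cdot,y)=e^{y\partial_{xx}}g$. Given a continuous $q$ and
$\tau\le\theta$, define $x(\theta,\tau)$ and $y(\theta,\tau)$ by
\begin{equation}\label{eq:xy}
x_\theta=(q(\theta)V_F-b)\,e^{t(\theta)-t(\tau)},\qquad
y_\theta=(a_1+a_0q(\theta))\,e^{2(t(\theta)-t(\tau))},\qquad(x,y)(\tau,\tau)=(V_F,0).
\end{equation}
An affine change of the voltage and a change of time reduce \eqref{eq:Udil} to the heat equation.
Its bounded solution with datum $\varepsilon g$, $g\in\mathcal G$, thus satisfies
\[
U(V_F,\theta)=\varepsilon\Psi_g\big((x,y)(\theta,0)\big)
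+\int_0^\theta q(\tau)\,\Psi_F\big((x,y)(\theta,\tau)\big)\,d\tau .
\]
As $\theta\downarrow\tau$, the last factor tends to $\frac12F(V_F^-)=-c_0$, where $c_0=a_0/(2a_1)$.
Put
\[
K_g[q](\theta,\tau)=(\partial_\theta+1)\Psi_g(x,y)=\Psi_g+x_\theta\,\partial_x\Psi_g+y_\theta\,\partial_{xx}\Psi_g,
\]
and define $K_F[q]$ in the same way. Since $U(V_F,0)=0$, the condition $U(V_F,\cdot)\equiv0$ is
equivalent to $(\partial_\theta+1)U(V_F,\cdot)\equiv0$, that is, to
\begin{equation}\label{eq:volt}
c_0\,q(\theta)-\int_0^\theta K_F[q](\theta,\tau)\,q(\tau)\,d\tau=\varepsilon K_g[q](\theta,0).
\end{equation}
The differentiation under the integral is justified by the next lemma. In this section, constants
may depend on all the parameters of the model and on $\lambda$.

\begin{lemma}\label{lm:kernel}
There is $\beta>0$, depending only on $b$ and $a_1$, with the following property. Let $\lambda>0$
and $\|q\|=\sup_{\theta\ge0} e^{\lambda\theta}|q(\theta)|$. If $\|q\|$ and $\|\tilde q\|$ are small
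enough and $s=\theta-\tau$, then
\[
|K_F[q]|\le Cs^{-1/2}e^{-\beta s},\qquad
|K_F[q]-K_F[\tilde q]|\le C\|q-\tilde q\|\,e^{-\lambda\tau}s^{-1/2}e^{-\beta s}.
\]
For $g\in\mathcal G$, the same bounds hold for $K_g$, with $[g]$ in place of $s^{-1/2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:xy}, $(x_\theta,y_\theta)$ equals $(-b,a_1)$ for $q=0$, and is Lipschitz in $q$ with
constant $Ce^{-\lambda\tau}$. Hence $(x,y)$ is Lipschitz in $q$ with constant $Cse^{-\lambda\tau}$,
and it stays in the rectangle
\[
bs/2\le V_F-x\le2bs,\qquad a_1s/2\le y\le2a_1s .
\]
Since $\partial_y\Psi=\partial_{xx}\Psi$, it is enough, by the mean value theorem, to bound
$\partial_x^j\Psi$ on this rectangle for $j\le4$.

For $s$ bounded away from $0$, we split the convolution with the heat kernel at the point
$V_F-bs/4$. To its right, the kernel and its derivatives are exponentially small in $s$. To its
left, $|F|$ and $|g|/[g]$ are at most $Ce^{-bs/(8\ell)}$. This gives
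$|\partial_x^j\Psi_F|\le Ce^{-2\beta s}$ and $|\partial_x^j\Psi_g|\le C[g]e^{-2\beta s}$, with
$\beta$ depending only on $b$ and $a_1$.

For $s$ small, we write $F$ as a step function with its jump at $V_F$, plus a bounded function that
is Lipschitz near $V_F$. The second part contributes $O(s^{-(j-1)/2})$ for $j\ge1$. The first
contributes a multiple of the derivative of order $j-1$ of the heat kernel at $x-V_F=O(s)$, where
derivatives of odd order gain a factor $s^{1/2}$. Altogether, $\partial_x^j\Psi_F$ is $O(s^{-1/2})$
for $j\le2$ and $O(s^{-3/2})$ for $j=3,4$. Since $g''$ is bounded, $\partial_x^j\Psi_g$ is $O([g])$
for $j\le2$ and $O([g]/s)$ for $j=3,4$. The claims follow.
\end{proof}

The kernel $K=K_F[0]$ depends only on $\theta-\tau$. Let $X$ be the Banach space of continuous $q$
such that $e^{\lambda\theta}q(\theta)$ has a finite limit, with the norm $\|\cdot\|$. Let $Z$ be the
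space of continuous $w$ with finite norm $\sup e^{2\lambda\theta}|w(\theta)|$.

\begin{lemma}\label{lm:linear}
For $a_0$ large there is $\lambda\in(0,\beta/3)$, with $\lambda\sim b|m_*|/a_0$, such that the
solution operator $\mathcal R:w\mapsto q$ of $c_0q-K*q=w$ is bounded from $Z$ to $X$. Moreover,
there is a compactly supported $g\in\mathcal G$ such that $q_1=\mathcal R\big(K_g[0](\cdot,0)\big)$
satisfies $\|q_1-e^{-\lambda\theta}\|\le1/4$.
\end{lemma}

\begin{proof}
We may assume $\beta<\min\big(1,\,b^2/(4a_1),\,4\pi^2a_1/b^2\big)$. For ${\rm Re}\,\xi>-\beta$, let
$\sigma$ be the root of $a_1\sigma^2+b\sigma=\xi$ with ${\rm Re}\,\sigma>-1/(2\ell)$. We have
\[
\int_0^\infty\frac{e^{-\xi s-(d-bs)^2/(4a_1s)}}{\sqrt{4\pi a_1s}}\,ds
=\frac{e^{-\sigma d}}{b+2a_1\sigma}\quad(d\ge0),\qquad
Q(\sigma):=\int e^{\sigma v}p_*\,dv=\frac{e^{\sigma V_F}-e^{\sigma V_R}}{\sigma(b+a_1\sigma)},
\]
and $\int e^{\sigma v}F\,dv=Q'-a_0\sigma Q$. If $\widehat K$ is the Laplace transform of $K$, the
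symbol $\Delta=c_0-\widehat K$ is therefore
\[
\Delta(\xi)=\frac{(\xi+1)e^{-\sigma V_F}}{b+2a_1\sigma}\big(a_0\sigma Q-Q'\big)=a_0\Delta_0-\Delta_1,
\qquad\Delta_0=\frac{(\xi+1)(1-e^{-b\sigma})}{(b+a_1\sigma)(b+2a_1\sigma)}.
\]
In the half-plane ${\rm Re}\,\xi\ge-\beta$, the function $\Delta_1$ is bounded and independent of
$a_0$. The function $\Delta_0$ tends to $1/(2a_1)$ at infinity, and its only zero is a simple one at
$\xi=0$. By Rouch\'e's theorem, for $a_0$ large, $\Delta$ has exactly one zero $-\lambda$ there. It is
simple, real by symmetry, and tends to $0$. The corresponding root $\sigma_0$ satisfies
$a_0\sigma_0=Q'(\sigma_0)/Q(\sigma_0)\to m_*<0$. Thus $\lambda\sim b|m_*|/a_0$, and
$0<\lambda<\beta/3$ for $a_0$ large.

The function $\Delta(\xi)/(\xi+\lambda)$ is the Laplace transform of
$\int_\theta^\infty K(s)e^{\lambda(s-\theta)}ds$, which is $O(e^{-\beta\theta})$. So
$\widetilde\Delta=\Delta\cdot(\xi+3\lambda)/(\xi+\lambda)$ is $c_0$ plus the transform of a function
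in $L^1(e^{2\lambda\theta}d\theta)$, and it has no zero for ${\rm Re}\,\xi\ge-2\lambda$. The
Paley--Wiener theorem \cite[Chapter 2, Theorem 4.1]{GLS} states that $1/\widetilde\Delta$ is then
$1/c_0$ plus the transform of a function in the same space. Hence
$\mathcal Rw=\tilde w+2\lambda e^{-\lambda\,\cdot}*\tilde w$, where $w\mapsto\tilde w$ is bounded on
$Z$. This proves the first claim.

For the second, let $\sigma_1=-1/\ell-\sigma_0$ and
\[
g_0(v)=\frac{1}{a_1(\sigma_0-\sigma_1)}\int_v^\infty\big(e^{\sigma_1(v'-v)}-e^{\sigma_0(v'-v)}\big)F(v')\,dv' .
\]
This function vanishes for $v\ge V_F$ and solves $-\lambda g_0+bg_0'-a_1g_0''=F$. Since
$\int e^{\sigma_0v}F\,dv=0$, the functions $g_0,g_0',g_0''$ are $O(e^{|\sigma_1|v})$ at $-\infty$,
and $|\sigma_1|>1/(2\ell)$. So $g_0$ is the limit in $\mathcal G$ of its smooth truncations. Now
$e^{-\lambda\theta}g_0$ solves $U_\theta+bU_v-a_1U_{vv}=e^{-\lambda\theta}F$ and vanishes at $V_F$.
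This means that $\mathcal R\big(K_{g_0}[0](\cdot,0)\big)=e^{-\lambda\theta}$. By
Lemma~\ref{lm:kernel}, we can take for $g$ a truncation close enough to $g_0$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:zeno}.}
With this $g$, equation \eqref{eq:volt} reads $q=\varepsilon q_1+\mathcal R\mathcal N(q)$, where
\[
\mathcal N(q)(\theta)=\int_0^\theta\big(K_F[q]-K_F[0]\big)(\theta,\tau)\,q(\tau)\,d\tau
+\varepsilon\big(K_g[q]-K_g[0]\big)(\theta,0).
\]
We have $\mathcal N(0)=0$. By Lemma~\ref{lm:kernel} and $2\lambda<\beta$, the map $\mathcal N$ sends
the ball $\|q\|\le2\varepsilon$ of $X$ into $Z$, with Lipschitz constant $C\varepsilon$. For
$\varepsilon$ small, the contraction principle gives a solution $q\in X$ with
$\|q-\varepsilon q_1\|\le C\varepsilon^2$. Therefore $e^{\lambda\theta}q(\theta)$ stays in
$[\varepsilon/2,2\varepsilon]$ and has a limit.

Let $U$ solve \eqref{eq:Udil} with this $q$ and the datum $\varepsilon g$. For $v>V_F$ it is a bounded
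solution of the homogeneous equation with zero initial and boundary values, so it vanishes there.
Since $F$ is bounded, $U_v$ is continuous. Hence $p=p_*+U_v$ is a continuous solution of
\eqref{eq:dil} which vanishes for $v\ge V_F$. It decays exponentially at $-\infty$, locally uniformly
in $\theta$, and has unit mass.

The function $g'$ is Lipschitz, has compact support and vanishes at $V_F$. So
$p^0=p_*+\varepsilon g'\ge0$ for $\varepsilon$ small, and $p\ge0$ by the maximum principle. By the
regularity theory of the linear Dirichlet problem, $p_v$ is continuous up to $V_F$. Identifying the
Dirac masses at $V_F$ in \eqref{eq:dil} gives $-(a_1+a_0q)\,p_v(V_F^-,\theta)=1$. With $N=1/q$ this
is \eqref{eq:bc}.

In the original time, we have obtained a classical solution on $[0,T^*)$, with
$T^*=\int_0^\infty q<\infty$, and
\[
(T^*-t)N(t)=\frac1{q(\theta)}\int_\theta^\infty q(\tau)\,d\tau\longrightarrow\frac1\lambda .
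\]
Since \eqref{eq:L1} fails, Theorem~\ref{th:apriori} forces $m_0e^{-T^*}=m_*$. \qed

\section{Conclusion}

The value $b=V_F-V_R$ is a true exception to the activity estimate of \cite{CCP}. For fast-decaying
solutions, the estimate can fail there only when the mean voltage tends to $m_*$, and we have
given one example in infinite time and one in finite time. The first shows that, without any delay,
the NNLIF model has a third behaviour besides relaxation and finite time blow-up. It is stable under
small perturbations of the data. It requires exact values of two parameters, and
Corollary~\ref{cor} shows that this is unavoidable for constant noise.

Some questions remain. Does infinite time blow-up also occur for $a\le V_F^2/3$, where our energy is
no longer available? Which data with $m_0<0$ give global solutions in Theorem~\ref{th:main}? Can the
activity become infinite in finite time with constant noise? In that case the dilated equation loses
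its diffusion as $q\to0$, and the method of Section~\ref{sec:lin} does not apply.

\end{document}
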